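# Finding the Strong Edges of an Attractive Gaussian Markov Random Field Takes p/(log p)^{Θ(1)} Samples in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study graph learning for a $p$-dimensional Gaussian Markov random field whose partial correlations are nonnegative, with no assumption on sparsity, eigenvalues or irrepresentability. For a fixed $\kappa\in(0,1)$, the task is to report every edge of partial correlation at least $\kappa$ and no non-edge. Weaker edges may be present and may be classified either way. For large $p$, we prove that the minimax sample size lies between constant multiples of $p/\log^{10}p$ and $p/\log^{2}p$, and the upper bound is achieved in polynomial time. Without the sign constraint, at least $p-1$ samples are needed. The constraint therefore makes the problem sublinear, but saves only a polylogarithmic factor. It is far more effective for approximate recovery: with $n$ samples, $\log p\lesssim n\lesssim p/\log^{10}p$, the minimax number of misclassified pairs is $p/n$ up to logarithmic factors.**

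## I. Introduction

A Gaussian Markov random field is called attractive, or MTP$_2$, if its partial correlations are nonnegative. Much of the interest in this model comes from the regularizing effect of the sign constraint. The maximum likelihood estimator exists from two observations in any dimension [2], [3], and it is consistent in an averaged loss without any sparsity [4].

Guarantees for the graph itself have needed more. Ying, Cardoso and Palomar [1] recover the edges by sign-constrained $\ell_1$-regularized likelihood from order $d^2\log p$ samples. Here $d$ is the maximum degree, and they also assume irrepresentability and a lower bound on the edge weights. Later guarantees, reviewed in Section II, also restrict the degree or the weak edges. This leaves a basic question open: how many samples does graph learning take when attractiveness is the only assumption?

We answer this question up to a power of $\log p$. There are three contributions.

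- A polynomial-time algorithm estimates all partial correlations of every attractive field to within $O(p/(n\log^2p))$, for $p/\log^2p\lesssim n\le p$. In particular, $o(p)$ samples suffice to find all edges of a fixed strength.
- No method can distinguish a non-edge from an edge of partial correlation $0.99$, uniformly over attractive fields, when $n\lesssim p/\log^{10}p$. For each $\delta>0$ and large $p$, the same holds for $n\le p^{1-\delta}$ even if the condition number is $O(\delta^{-2})$.
- For fixed edge strength and $\log p\lesssim n\lesssim p/\log^{10}p$, the minimax number of misclassified pairs is $p/n$ up to logarithmic factors. For $\log p\lesssim n\le p^{1/3}$ its exact order is $p\log p/n$.

Section II sets up the problem and reviews earlier work. Section III gives the algorithms and theorems, Section IV the proofs, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\theta\|_A^2=\theta^\top A\theta$. We write $\preceq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector, and $\mathrm{TV}$ for total variation distance. A scalar added to a matrix stands for that multiple of the identity. The letters $c,C$ denote positive absolute constants that may change between occurrences.

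## II. Preliminaries and Related Work

### A. Attractive Gaussian Markov Random Fields

We observe $n$ independent copies of $y\sim\mathcal N(0,\Sigma)$, where $\Theta=\Sigma^{-1}$ belongs to
$$\mathcal M^p=\{\Theta\succ0:\ \Theta_{ij}\le0\text{ for all }i\ne j\}.$$
The partial correlations are $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, and the edges are the pairs with $\rho_{ij}>0$.

Arbitrarily weak edges cannot be detected, so we fix a strength $\kappa\in(0,1)$. For an estimated edge set $\hat E$, let
$$\mathrm{err}(\hat E)=\#\{\{i,j\}\notin\hat E:\rho_{ij}\ge\kappa\}+\#\{\{i,j\}\in\hat E:\rho_{ij}=0\}.$$
Let $n^*(p,\kappa)$ be the least $n$ for which some estimator satisfies $\mathbb P(\mathrm{err}=0)\ge2/3$ for every $\Theta\in\mathcal M^p$. Let
$$\mathcal R(n,p,\kappa)=\inf_{\hat E}\sup_{\Theta\in\mathcal M^p}\mathbb E\,\mathrm{err}(\hat E).$$

Without the sign constraint, the task is impossible for $n\le p-2$; see [8], [10] for related statements. To see this, regress $(y_1,y_2)$ on the other variables and give the coefficients independent $\mathcal N(0,t^2)$ priors. The design has rank $n$, so as $t\to\infty$ the data carry no information about the residual covariance, which determines $\rho_{12}$. With $p/2$ responses, the same argument forces order $p^2$ errors when $n\le p/2$.

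### B. Related Work

Kelner, Koehler, Meka and Moitra [5] removed eigenvalue conditions from attractive graph learning. They show that order $\kappa^{-2}\log p$ samples suffice when *every* edge has strength at least $\kappa$, an assumption that forces $d\le\kappa^{-2}$. The methods of [6], [7] assume sparsity and eigenvalue bounds. Soloff, Guntuboyina and Jordan [4] need no sparsity, but their loss is an average over the spectrum and does not decide individual edges.

The closest results outside the attractive model concern residual variance in dense regression. Verzelen and Gassiat [9] proved hardness when the design covariance is unknown. Kong and Valiant [10] used polynomial approximation to obtain sublinear estimators when the covariance and the coefficient vector have bounded norm, and proved corresponding lower bounds. Those lower bounds impose no sign constraint, and we assume no such norm bounds.

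Our proofs borrow several ideas.

- Polynomial approximation and moment matching follow [10].
- Lemma 1 combines the factor-width-two decomposition [20] with effective-resistance arguments in the spirit of [5].
- Lemma 2 is a finite-sample form of a standard deterministic equivalent [14].
- Lemma 3 adapts the channel comparison method of Polyanskiy and Wu [11], using the $\chi^2$ viewpoint of [12] and a Hermite expansion as in [13]. We replace their erasure channel by one that reveals a noisy power of its input, which makes moment matching applicable.
- Theorem 3 uses the square-root lasso [16], analyzed as in [17], and a hidden-neighbor construction of the kind used in [19].

## III. Proposed Algorithms and Theoretical Results

### A. Proposed Algorithms

When $n\ll p$, ridge estimates of $\Theta$ are stable only under heavy regularization. Our first algorithm computes several such estimates and extrapolates them to zero regularization.

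Let $m=\lfloor n/2\rfloor$, $\gamma=c_0p/m$ for a large absolute constant $c_0$, and $k=\lceil(\log p)/24\rceil$. With $T_k$ the Chebyshev polynomial, define the polynomial
$$Q(x)=\frac{1-T_k(1-2x)}{2k^2x}.$$
It satisfies $Q(0)=1$, and $0\le xQ(x)\le k^{-2}$ on $[0,1]$.

**Algorithm 1** (Extrapolated ridge). Let $S,S'$ be the sample covariance matrices of two disjoint subsamples of size $m$. For each pair $I=\{i,j\}$:

1. Let $\hat P$ be the diagonal part of $S-S_{\cdot I}S_{II}^{-1}S_{I\cdot}$, and put $M=4(S+\gamma\hat P)$.
2. For $l=1,\dots,k$, put
$$\mu_l=1+\frac lk,\qquad \alpha_l=1-\frac1m\operatorname{tr}\big(S'(S'+\mu_lM)^{-1}\big),\qquad z_l=\frac{\mu_l}{\alpha_l}.$$
3. Compute the $2\times2$ matrix
$$\hat\Theta=\sum_{l=1}^kc_l\alpha_l\big[(S'+\mu_lM)^{-1}\big]_{II},\qquad c_l=Q(-z_l)\prod_{l'\ne l}\frac{z_{l'}}{z_{l'}-z_l}.$$
4. Output $\hat\rho_{ij}=-\hat\Theta_{ij}/(\hat\Theta_{ii}\hat\Theta_{jj})^{1/2}$.

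If a step is undefined, the output for that pair is $0$.

The second algorithm is meant for much smaller samples.

**Algorithm 2** (Conditionally weighted square-root lasso). Let $S$ be the full sample covariance matrix, $\hat\tau_{j|i}^2=S_{jj}-S_{ij}^2/S_{ii}$, and $\lambda=20\sqrt{\log p/n}$. For each $i$, compute
$$\hat\theta^i\in\arg\min_{\theta:\,\theta_i=1}\ \|\theta\|_S+\lambda\sum_{j}\hat\tau_{j|i}|\theta_j|.$$
Report $\{i,j\}$ if $\hat\theta^i_j$ and $\hat\theta^j_i$ are negative and their product is at least $\kappa^2/4$.

### B. Theoretical Results

**Theorem 1.** *Let $p\ge C$ and $Cp/\log^2p\le n\le p$. For every $\Theta\in\mathcal M^p$, with probability at least $1-1/p$, Algorithm 1 satisfies*
$$\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le\frac{Cp}{n\log^2p}.$$

**Theorem 2.** *Let $\kappa\in(0,1)$. In each of the following cases there are two priors on $\mathcal M^p$, one supported on $\{\rho_{12}=0\}$ and one on $\{\rho_{12}\ge\kappa\}$, under which the laws of the sample are within total variation $1/10$.*

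*(a) $p\ge C$ and $n\le c(1-\kappa)^2p/\log^{10}p$.*

*(b) $\delta\in(0,1)$, $n\le p^{1-\delta}$, and $p$ is large in terms of $\delta$ and $\kappa$. In this case the priors can be supported on matrices of condition number at most $C(1-\kappa)^{-2}\delta^{-2}$.*

Thresholding $\hat\rho$ at $\kappa/2$ gives the upper bound below. The lower bound follows because, by Theorem 2(a), the two worst-case error probabilities of any test for the pair $\{1,2\}$ sum to at least $0.9$.

**Corollary 1.** *For every $\kappa\in(0,1)$ and all $p$ large in terms of $\kappa$,*
$$\frac{c(1-\kappa)^2\,p}{\log^{10}p}\le n^*(p,\kappa)\le\frac{Cp}{\kappa\log^2p}.$$

The next theorem describes what remains possible below this threshold.

**Theorem 3.** *Let $\kappa\in(0,1)$ and let $p$ be large in terms of $\kappa$.*

*(a) If $C\log p\le n\le p$, Algorithm 2 has $\mathbb E\,\mathrm{err}\le Cp\log p/(\kappa^4n)$ for every $\Theta\in\mathcal M^p$.*

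*(b) If $n\le c(1-\kappa)^2p/\log^{10}p$, then $\mathcal R(n,p,\kappa)\ge c(1-\kappa)^2p/(n\log^{10}p)$.*

*(c) If $C\log p\le n\le p^{1/3}$, then $\mathcal R(n,p,\kappa)\ge c(1-\kappa)p\log p/n$.*

## IV. Proofs

### A. Two Lemmas for the Upper Bounds

Write $\tau_{j|i}^2=\operatorname{Var}(y_j\mid y_i)$, so that $\tau_{i|i}=0$. The upper bounds use attractiveness only through the following lemma.

**Lemma 1.** *Every $\Theta\in\mathcal M^p$ satisfies $\Theta\preceq2\operatorname{diag}(\Theta)$,*
$$\sum_j\Theta_{ij}^2\tau_{j|i}^2\le\Theta_{ii}\ \text{ for all }i,\qquad\text{and}\qquad\sum_i\frac1{\Theta_{ii}}\Big(\sum_j|\Theta_{ij}|\tau_{j|i}\Big)^2\le2p.$$

*Proof.* The inverse of an M-matrix is entrywise nonnegative, so $h=\Sigma\mathbf 1$ is positive. Put $v_{ij}=\sqrt{|\Theta_{ij}|h_ih_j}\,(e_i/h_i-e_j/h_j)$. Since $\Theta h=\mathbf 1$,
$$\Theta=\sum_{i<j}v_{ij}v_{ij}^\top+\sum_ih_i^{-1}e_ie_i^\top .$$
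Each summand involves at most two coordinates, so it is at most twice its diagonal part. This proves the first claim.

Let $w_{ij}=v_{ij}^\top\Sigma v_{ij}$. The decomposition gives
$$w_{ij}\le1,\qquad \sum_{i<j}w_{ij}\le p,\qquad \sum_{j\ne i}v_{ij}(i)^2\le\Theta_{ii}.$$
Also $w_{ij}\ge v_{ij}(j)^2\tau_{j|i}^2$ and $\Theta_{ij}=v_{ij}(i)v_{ij}(j)$. Hence $|\Theta_{ij}|\tau_{j|i}\le|v_{ij}(i)|\sqrt{w_{ij}}$. Squaring and summing proves the second claim, and Cauchy–Schwarz proves the third. ∎

**Lemma 2.** *Let $W$ be the sample covariance of $m$ independent $\mathcal N(0,\Gamma)$ vectors, with $\|\Gamma\|\le1$. For $\mu\ge1$, put $R=(W+\mu)^{-1}$ and $\alpha=1-\operatorname{tr}(WR)/m$. For fixed $u,v$ and $t\ge1$, with probability at least $1-4e^{-t^2/2}$,*
$$\big|u^\top Rv-u^\top(\alpha\Gamma+\mu)^{-1}v\big|\le5t\|u\|\|v\|/\sqrt m .$$

*Proof.* Take $u,v$ to be unit vectors. We have $\alpha\in[0,1]$, $\|R\|\le1$ and $\|RWR\|\le1$.

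By eigenvalue interlacing, changing one observation changes $\alpha$ by at most $1/m$. With $\bar\alpha=\mathbb E\alpha$, it follows that $\operatorname{Var}\alpha\le1/m$, and that $|\alpha-\bar\alpha|\le t/\sqrt m$ except with probability $2e^{-2t^2}$.

For an observation $x$, the Jacobian of $x\mapsto Rx$ is $R-(x^\top Rx)R/m-Rxx^\top R/m$. Gaussian integration by parts, averaged over the observations, gives
$$\mathbb E[RW]=\mathbb E[\alpha R-RWR/m]\,\Gamma.$$
Since $RW=I-\mu R$, this rearranges to
$$\mathbb E[R](\bar\alpha\Gamma+\mu)=I-\mathbb E[(\alpha-\bar\alpha)R]\Gamma+\mathbb E[RWR]\Gamma/m .$$
Thus $\|\mathbb ER-(\bar\alpha\Gamma+\mu)^{-1}\|\le2/\sqrt m$.

Write the data matrix as $X=Z\Gamma^{1/2}$ with $Z$ standard Gaussian. Because $\|XRu\|,\|XRv\|\le\sqrt m$, the function $u^\top Rv$ is $2/\sqrt m$-Lipschitz in $Z$. It is therefore within $2t/\sqrt m$ of its mean except with probability $2e^{-t^2/2}$. Finally, replacing $\bar\alpha$ by $\alpha$ changes the resolvent by at most $|\alpha-\bar\alpha|$. ∎

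### B. Proof of Theorem 1

Fix a pair $I$ and let $J$ be its complement.

*Step 1: preconditioning.* Let $G=\Sigma-\Sigma_{\cdot I}\Sigma_{II}^{-1}\Sigma_{I\cdot}$, let $P$ be its diagonal part, and put $M_0=\Sigma+\gamma P$.

The matrix $\Sigma-G$ has rank two and is at most $M_0$. The matrix $G$ is supported on $J\times J$, and $[M_0^{-1}]_{JJ}=(G_{JJ}+\gamma P_{JJ})^{-1}$. Therefore
$$\operatorname{tr}(M_0^{-1}\Sigma)\le2+p/\gamma\le2m/c_0 .$$

We use the following result of [15]. If a Gaussian covariance has norm at most $1$ and trace at most $r$, then for $t\ge1$ the sample covariance has operator-norm error at most $C(\sqrt{(r+t)/m}+(r+t)/m)$ with probability at least $1-e^{-t}$. For large $c_0$, this gives
$$\|M_0^{-1/2}(S-\Sigma)M_0^{-1/2}\|\le1/2$$
except with probability $e^{-cm}$. For $r\in J$ we have $m\hat P_{rr}/P_{rr}\sim\chi^2_{m-2}$, so $P/2\preceq\hat P\preceq2P$ except with probability $2pe^{-cm}$. On these events,
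$$M_0\preceq M\preceq12M_0 .$$

Condition on the first subsample. Put $\Gamma=M^{-1/2}\Sigma M^{-1/2}$ and $u_a=M^{-1/2}e_a$ for $a\in I$. Taking $c_0\ge80$, we have
$$\|\Gamma\|\le1,\qquad\operatorname{tr}\Gamma\le m/40,\qquad u_a^\top\Gamma^{-1}u_b=\Theta_{ab},\qquad\|u_a\|^2\le\Theta_{aa}.$$
Since $P_{rr}\le\tau_{r|a}^2$, Lemma 1 gives
$$\|\Gamma^{-1}u_a\|^2=e_a^\top\Theta M\Theta e_a\le12(1+\gamma)\Theta_{aa}.\tag{1}$$

*Step 2: the coefficients.* Let $W=M^{-1/2}S'M^{-1/2}$. From $\mathbb E\exp(m\operatorname{tr}W/4)\le\exp(m\operatorname{tr}\Gamma/2)$, we get $\operatorname{tr}W\le m/10$ except with probability $e^{-m^2/80}$.

On this event, the function $\alpha(\mu)=1-\operatorname{tr}(W(W+\mu)^{-1})/m$ satisfies $\alpha\in[0.9,1]$ and $0\le\mu\alpha'\le0.1$ for $\mu\ge1$. Hence $(\mu/\alpha)'\ge0.8$. The $z_l$ therefore lie in $[1,3]$, and $|z_l-z_{l'}|\ge0.8|l-l'|/k$. As $|Q(-z_l)|\le T_k(7)\le14^k$,
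$$\sum_l|c_l|\le14^k\sum_{l=1}^k\frac{(3.75k)^{k-1}}{(l-1)!\,(k-l)!}\le(105e)^k\le e^6p^{1/4}.\tag{2}$$

*Step 3: extrapolation.* Comparing residues gives the identity
$$\sum_l\frac{c_l}{x+z_l}=\frac1x-\frac1{x^2}\cdot\frac{xQ(x)}{\prod_l(1+x/z_l)}.$$
The last fraction lies in $[0,k^{-2}]$ for $x\in[0,1]$. Substituting $\Gamma$ and using (1), we obtain for $a,b\in I$
$$\Big|\sum_lc_l\,u_a^\top(\Gamma+z_l)^{-1}u_b-\Theta_{ab}\Big|\le\frac{12(1+\gamma)}{k^2}\sqrt{\Theta_{aa}\Theta_{bb}} .$$

Apply Lemma 2 with $t=4\sqrt{\log p}$. It shows that $\alpha_l[(S'+\mu_lM)^{-1}]_{ab}$ is within $5t\sqrt{\Theta_{aa}\Theta_{bb}/m}$ of $u_a^\top(\Gamma+z_l)^{-1}u_b$. Together with (2),
$$\frac{|\hat\Theta_{ab}-\Theta_{ab}|}{\sqrt{\Theta_{aa}\Theta_{bb}}}\le\frac{12(1+\gamma)}{k^2}+Cp^{1/4}\sqrt{\frac{\log p}m}\le\frac{Cp}{n\log^2p}=:\epsilon .$$
The lower bound on $n$ ensures $\epsilon\le1/2$, and then $|\hat\rho_{ij}-\rho_{ij}|\le4\epsilon$. A union bound over pairs and over $l$ completes the proof. ∎

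### C. A Comparison Lemma

The lower bound compares a dense Gaussian observation with a very sparse one.

**Lemma 3.** *Let $U$ be a finite random array with entries in $[-a,a]$, where $a^2\le1/10$, and consider two possible laws for $U$. In the Gaussian experiment we observe $U$ plus independent standard normal noise. In the sparse experiment, independently for each entry $e$, we observe $N_e\sim\mathrm{Poisson}(4a^2)$ and, if $N_e\ge1$, a random sign with mean $(U_e/a)^{N_e}$. Then the distances between the two resulting laws satisfy*
$$\mathrm{TV}_{\rm Gaussian}^2\le\mathrm{TV}_{\rm sparse}.$$

*Proof.* First let $U$ be a scalar, jointly distributed with a bounded variable $T$. Put $\tilde U=U-\mathbb EU$ and $d_l=\operatorname{Cov}(T,(U/a)^l)$.

Let $\varphi$ be the standard normal density. By Jensen's inequality, the density of $\tilde U+Z$ is at least $e^{-a^2/2}\varphi$. Expanding in Hermite polynomials gives
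$$\operatorname{Var}\mathbb E[T\mid U+Z]\le e^{a^2/2}\sum_{j\ge1}\frac{\operatorname{Cov}(T,\tilde U^j)^2}{j!}.$$
The binomial theorem and Cauchy–Schwarz give $\operatorname{Cov}(T,\tilde U^j)^2\le(2a^2)^j\sum_{l=1}^j\binom jld_l^2$. Hence
$$\operatorname{Var}\mathbb E[T\mid U+Z]\le e^{5a^2/2}\sum_{l\ge1}\frac{(2a^2)^ld_l^2}{l!}\le e^{-4a^2}\sum_{l\ge1}\frac{(4a^2)^ld_l^2}{l!},$$
where the last step uses $e^{6.5a^2}\le2$. The right side is at most $\operatorname{Var}\mathbb E[T\mid\text{sparse output}]$. Indeed, given $N=l$, the sign has variance at most one and covariance $d_l$ with $T$.

Now let $T$ be a uniform sign that selects the law of the array. Replace the Gaussian outputs by sparse outputs one entry at a time. The scalar inequality, applied conditionally on all the other outputs, shows that $\operatorname{Var}\mathbb E[T\mid\text{outputs}]$ never decreases. In either experiment $\mathrm{TV}=\mathbb E\,|\mathbb E[T\mid\text{outputs}]|$, so this variance lies between $\mathrm{TV}^2$ and $\mathrm{TV}$. ∎

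### D. Proof of Theorem 2

Put $L=8/(1-\kappa)$, $q=p-2$ and $\ell=\lceil\log p\rceil$. Let $k\le\ell$ be a positive integer, to be chosen at the end. The two hypotheses are indexed by $s\in\{0,1\}$.

*Step 1: matching moments.* The Fejér kernel $\Phi(\theta)=\sin^2(k\theta/2)/(k\sin^2(\theta/2))$ is a trigonometric polynomial of degree $k-1$ and mean one. For $r=0,\dots,2k-1$, set
$$\theta_r=\frac{\pi(r+s/2)}k,\qquad w_r=\frac{\Phi(\theta_r)}{2k},\qquad x_r=4Lk^2\sin^2(\theta_r/2).$$
Discard the indices with $w_r=0$, and put $b_r=\sqrt{x_r/w_r}$.

Averaging over $2k$ equally spaced points integrates trigonometric polynomials of degree at most $2k-1$ exactly. Hence $\sum_rw_r=1$, and
$$\nu_l:=\sum_rw_rx_r^l\quad\text{does not depend on }s\text{ for }0\le l\le k.\tag{3}$$
The following facts are immediate from the formulas:

- For $s=0$, we have $w_0=1/2$ and $x_0=0$.
- For $s=1$, we have $x_r\ge L$ for every $r$.
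- In both cases, $w_r\ge1/(4k^2)$ and $b_r^2\le16Lk^4$.

*Step 2: the priors.* Draw labels $r(1),\dots,r(q)$ independently from $w$, and let $q_r$ be the number of labels equal to $r$. The labels determine the model and are shared by all $n$ observations. Given the labels, let
$$v_j=\xi_j+b_{r(j)}f_{r(j)}/\sqrt q,$$
where the $\xi_j$ and $f_r$ are independent standard normals. The precision matrix $K$ of $v$ is block diagonal, with blocks $I-b_r^2(q+q_rb_r^2)^{-1}\mathbf 1\mathbf 1^\top$. Thus $K\in\mathcal M^q$ and $K\mathbf 1>0$. Put
$$H=\frac{\mathbf 1^\top K\mathbf 1}q=\sum_r\frac{q_r}{q+q_rb_r^2}\le1 .$$
For $s=1$, we always have $H\le\sum_rw_r/x_r\le1/L$. For $s=0$, we have $H\ge q_0/q$, so its mean $\bar H$ is at least $1/2$. Changing one label changes $H$ by at most $1/q$, so $\operatorname{Var}H\le1/q$.

Take independent $g\sim\mathcal N(0,1)$ and $g'\sim\mathcal N(0,1/\beta)$, and define
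$$y_1=\frac{g+g'}{\sqrt2},\qquad y_2=\frac{g-g'}{\sqrt2},\qquad y_{j+2}=v_j+\sqrt{L/q}\;g .$$
The precision matrix of $y$ has lower-right block $K$, and
$$\Theta_{11}=\Theta_{22}=\frac{1+LH+\beta}2,\qquad\Theta_{12}=\frac{1+LH-\beta}2,$$
$$\Theta_{1,j+2}=\Theta_{2,j+2}=-\sqrt{L/(2q)}\,(K\mathbf 1)_j.$$
For $s=0$, choose $\beta=1+LH$, so that $\rho_{12}=0$. For $s=1$, choose $\beta=\bar\beta:=1+L\bar H$, so that
$$\rho_{12}\ge\frac{\bar\beta-2}{\bar\beta+2}\ge1-\frac8L=\kappa .$$
Both priors are supported on $\mathcal M^p$.

Observing $y$ is equivalent to observing $(g,g',v)$. By Pinsker's inequality, replacing $\beta$ by $\bar\beta$ under $s=0$ changes the law of the sample by at most
$$2\sqrt n\,\mathbb E|\beta/\bar\beta-1|\le4\sqrt{n/q}.$$
After this change, $(g,g')$ is independent of $v$ and has the same law under both hypotheses. It remains to compare the laws of the $n\times q$ array $U+Z$, where $Z$ is standard Gaussian and
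$$U_{ij}=b_{r(j)}f_{i,r(j)}/\sqrt q .$$

*Step 3: reduction to small trees.* Set
$$t^2=16\ell,\qquad a^2=\frac{16Lk^4t^2}q,\qquad\eta=4a^2,\qquad\omega=nq\eta^2=\frac{2^{20}L^2k^8\ell^2n}q .$$
Assume $\omega\le10^{-3}$. Then $n\le p$, $a^2\le1/10$ and $\eta n\le\omega$.

Let $\bar U$ be $U$ with its entries clipped to $[-a,a]$. All $|f_{ir}|$ are at most $t$ except with probability $4kn\,e^{-t^2/2}=O(1/p)$, and in that case $\bar U=U$. We apply Lemma 3 to $\bar U$.

In the sparse experiment, join row $i$ to column $j$ when $N_{ij}\ge1$. This bipartite graph is independent of $s$ and $U$. Call the array $(N_{ij})$ *good* if all $N_{ij}\le1$, the graph is a forest, and each component has at most $k$ rows.

The first condition fails with probability at most $nq\eta^2/2=\omega/2$. The expected number of cycles is at most $\sum_{l\ge2}\omega^l/(2l)\le\omega/2$.

For the third condition, explore the component of a given row. The number of new rows reached from one row is dominated by $\zeta$, a sum of $\mathrm{Poisson}(\eta q)$ many independent $\mathrm{Poisson}(\eta n)$ variables. For $z=1/(2\omega)$,
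$$\mathbb Ez^\zeta=\exp\big(\eta q(e^{\eta n(z-1)}-1)\big)\le e^{2\omega z}=e.$$
The component therefore has more than $k$ rows with probability at most $\mathbb P(\zeta_1+\dots+\zeta_k\ge k)\le(2e\omega)^k$. Altogether,
$$\mathbb P(\text{not good})\le\omega+n(2e\omega)^k.\tag{4}$$

Fix a good array. Different components involve disjoint rows and columns, so their observations are independent.

*Step 4: tree moments agree.* Let $A$ be the edge set of any bipartite forest with at most $k$ rows and any number of independently labeled columns. We claim that
$$\mathbb E\prod_{e\in A}\sqrt q\,U_e\quad\text{does not depend on }s.\tag{5}$$
Given the labels, Wick's formula sums over pairings of the edges within each row. A pair joining columns $j$ and $j'$ contributes $b_{r(j)}^2\mathbb 1\{r(j)=r(j')\}$.

The pairs link the columns into connected groups. No group contains two pairs from the same row, because that would create a cycle in $A$. Each group is also a tree, for the same reason. A group with $l$ pairs therefore has $l\le k$ and $l+1$ columns. Averaging over its labels gives
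$$\sum_rw_r^{l+1}b_r^{2l}=\nu_l .$$
Different groups have independent labels, so (3) proves the claim.

*Step 5: the observations on a tree.* Call an edge a *leaf edge* if its column has degree one, and a *core edge* otherwise. A component has at most $2k$ core edges. Put $F_i=\sum_rw_rb_rf_{ir}$. Under both hypotheses, the $F_i$ are independent $\mathcal N(0,\nu_1)$ variables.

Given the factors and the labels of the core columns, the leaf signs are independent. If all $|f_{ir}|\le t$, a leaf sign in row $i$ has mean $F_i/(a\sqrt q)$. At a total cost $O(1/p)$, we may therefore generate all leaf signs from the $F_i$ by a rule that does not depend on $s$. It now suffices to compare, in each component, the joint laws of the vector $F$ of its $F_i$ and its core signs $\sigma$.

For a set $A$ of core edges, define the signed measure
$$\psi_{s,A}(\cdot)=\mathbb E_s\Big[\mathbb 1\{F\in\cdot\}\prod_{e\in A}U_e/a\Big].$$
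Multiplying the integrand by $F_i$ has the same effect on its expectation as attaching a fresh leaf column to row $i$ and multiplying by $\sqrt q\,U_e$ for the new edge. So by (5), $\psi_{0,A}$ and $\psi_{1,A}$ have the same moments. Both have square-integrable densities with respect to the same Gaussian law, and polynomials are dense in that $L^2$ space. Hence $\psi_{0,A}=\psi_{1,A}$.

Define $\bar\psi_{s,A}$ in the same way with $\bar U$ in place of $U$. If the component has $d$ core edges, the joint law of $(F,\sigma)$ is
$$2^{-d}\sum_A\Big(\prod_{e\in A}\sigma_e\Big)\bar\psi_{s,A}.$$
Given the labels, each $U_e/a$ is a centered Gaussian of variance at most $t^{-2}$. Since $|A|\le2k\le t^2/2$, Hölder's inequality gives $\mathbb E\prod_{e\in A}(U_e/a)^2\le1$. By Cauchy–Schwarz, the total variation norm of $\bar\psi_{s,A}-\psi_{s,A}$ is at most
$$\mathbb P\big(|U_e|>a\text{ for some }e\in A\big)^{1/2}\le2\sqrt k\,e^{-4\ell}.$$
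There are at most $4^k$ sets $A$ in a component, and at most $n$ components containing a row. The total contribution is $O(n4^k\sqrt k\,e^{-4\ell})=O(1/p)$.

*Step 6: conclusion.* Combining these estimates with (4) and Lemma 3, the two laws of the sample satisfy
$$\mathrm{TV}\le4\sqrt{n/q}+O(1/p)+\big(\omega+n(2e\omega)^k+O(1/p)\big)^{1/2},\tag{6}$$
with absolute implied constants.

For (a), take $k=\ell$. If $c$ is small enough, then $\omega\le10^{-3}$ and $n(2e\omega)^k\le1/p$. The bound (6) is then below $1/10$ for $p\ge C$.

For (b), take $k=\lceil2/\delta\rceil$. Then $\omega=O_{\delta,\kappa}(p^{-\delta}\log^2p)$, and (6) tends to zero. With probability tending to one, $q_r\le2qw_r$ for all $r$. On this event, $I\preceq K^{-1}\preceq(1+8Lk^2)I$, and hence
$$\|\Sigma\|\le2+L+8Lk^2,\qquad\|\Theta\|\le2+L.$$
Conditioning both priors on this event proves (b). ∎

### E. Proof of Theorem 3

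*Part (a).* The output of Algorithm 2 is unchanged by rescaling the variables, so assume $\Theta_{ii}=1$ for all $i$. Let $\epsilon=\lambda/2$, which is at most $1/2$ when $n\ge C\log p$.

We use Gordon's inequality in the form given in [18]. Let $Z$ be a standard Gaussian matrix, $g$ and $h$ independent standard Gaussian vectors, and $\chi$ a continuous function. With $w$ and $u$ ranging over unit spheres,
$$\mathbb P\Big(\min_w\max_u\,u^\top Zw+\chi(w)<x\Big)\le2\,\mathbb P\Big(\min_w\,\|g\|+h^\top w+\chi(w)\le x\Big).$$

Fix $i$, and take $w=\Sigma^{1/2}\theta$ and $\chi=\epsilon\sqrt n\sum_j\tau_{j|i}|\theta_j|$. Then $h^\top w=\tilde y^\top\theta$ with $\tilde y\sim\mathcal N(0,\Sigma)$. Regressing each coordinate of $\tilde y$ on $\tilde y_i$ gives
$$|\tilde y^\top\theta|\le|\xi_i|\,\|\theta\|_\Sigma+\sum_j|\xi_j|\,\tau_{j|i}|\theta_j|,$$
where each $\xi_j$ is standard normal. Except with probability $p^{-6}$, we have $\max_j|\xi_j|\le\epsilon\sqrt n/2$ and $\|g\|>(1-\epsilon/2)\sqrt n$. Thus, except with probability $2p^{-6}$,
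$$\|\theta\|_S+\epsilon\sum_j\tau_{j|i}|\theta_j|\ge(1-\epsilon)\|\theta\|_\Sigma\quad\text{for all }\theta.\tag{7}$$

Let $\theta^i=\Theta e_i$, so that $\|\theta^i\|_\Sigma=1$. By chi-square tail bounds, the following hold for all $i,j$ with probability at least $1-p^{-3}$: inequality (7), $\|\theta^i\|_S\le1+\epsilon$, and $\tau_{j|i}/2\le\hat\tau_{j|i}\le2\tau_{j|i}$.

Comparing the objective at $\hat\theta^i$ and at $\theta^i$ then gives
$$\|\hat\theta^i\|_\Sigma\le1+u_i,\qquad u_i=4\epsilon+8\epsilon\sum_j|\Theta_{ij}|\tau_{j|i}.$$
The error $\Delta^i=\hat\theta^i-\theta^i$ vanishes at coordinate $i$, so it is $\Sigma$-orthogonal to $\theta^i$. Lemma 1 gives $\Sigma\succeq I/2$, and hence $\|\Delta^i\|^2\le2(2u_i+u_i^2)$.

A misclassified pair has $|\Delta^i_j|\ge\kappa/2$ or $|\Delta^j_i|\ge\kappa/2$. Using $\lfloor x\rfloor\le x^2$ for the terms with $u_i\le1$, and then Lemma 1,
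$$\mathrm{err}\le\sum_i\Big\lfloor\frac{8(2u_i+u_i^2)}{\kappa^2}\Big\rfloor\le\frac{576}{\kappa^4}\sum_iu_i^2\le\frac{C\epsilon^2p}{\kappa^4}.$$
The exceptional event adds at most $1/p$ to the expectation.

*Part (b).* Let $p_0=\lceil Cn\log^{10}p/(1-\kappa)^2\rceil$, so that Theorem 2(a) applies in dimension $p_0\le p$. Take $\lfloor p/p_0\rfloor$ independent blocks of that size, and let the remaining variables be independent. In each block, choose between the two priors with a fair coin. Every estimator misclassifies the distinguished pair of each block with probability at least $0.45$. Summing over the blocks proves the claim.

*Part (c).* Keep $L=8/(1-\kappa)$. Let $d=\lceil40Ln/\log p\rceil$, $h^2=L/d$ and $B=\lfloor p/(8d)\rfloor$.

Form $B$ pairs of variables $(g_b\pm g_b')/\sqrt2$, where $g_b\sim\mathcal N(0,1)$ and $g'_b\sim\mathcal N(0,1/(1+L))$ are independent. Start the remaining variables as independent standard normals, and choose among them $B$ uniformly random disjoint sets $A_b$ of size $d$. For each $b$, toss a fair coin, and on heads add $hg_b$ to every variable in $A_b$. As in Step 2, the field is attractive. Pair $b$ has partial correlation $0$ on heads and $L/(L+2)\ge\kappa$ on tails.

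Fix $b$, and reveal all the other coins and sets. Then $A_b$ is uniform in a pool of at least $p/2$ variables. Condition on the vector $\mathbf g\in\mathbb R^n$ of observations of $g_b$. Its squared norm is at most $2n$ except with probability $e^{-cn}$, and in that case $e^{h^2\|\mathbf g\|^2}\le p^{1/20}$.

Let $A_b'$ be an independent copy of $A_b$. Hoeffding's comparison of sampling with and without replacement bounds the $\chi^2$ divergence of heads from tails by
$$\mathbb E\,e^{h^2\|\mathbf g\|^2|A_b\cap A_b'|}-1\le\exp\big(2d^2p^{1/20-1}\big)-1 .$$
This tends to zero because $n\le p^{1/3}$. Each pair is therefore misclassified with probability at least $1/4$, and $\mathcal R\ge B/4\ge c(1-\kappa)p\log p/n$. ∎

## V. Conclusions

Attractiveness alone makes it possible to find all edges of a fixed strength from $o(p)$ samples, but the worst-case saving is only polylogarithmic. Guarantees with $p^{1-\delta}$ samples for every $\delta<1$, such as the logarithmic one in [1], must therefore rest on further structure, and a large constant bound on the condition number is not enough. For approximate recovery, the sign constraint reduces the worst-case number of errors from order $p^2$ to roughly $p/n$.

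We have not determined the exact power of the logarithm in Corollary 1, which lies between $2$ and $10$. The constants in Algorithm 1 were chosen for the proof, and we make no claim about its performance at practical dimensions.
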